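\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xspace}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\SMI}{\textsc{Min-BP-SMI}\xspace}
\newcommand{\SRI}{\textsc{Min-BP-SRI}\xspace}
\newcommand{\MIS}{\textsc{Multicolored Independent Set}\xspace}
\newcommand{\fpt}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\wone}{\ensuremath{\mathsf{W}[1]}\xspace}
\newcommand{\np}{\ensuremath{\mathsf{NP}}\xspace}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\enn}{\hat n}
\newcommand{\emm}{\hat m}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\bp}{bp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
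\DeclareMathOperator{\Con}{Con}
\newenvironment{claimproof}
  {\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}
\newcommand{\prob}[4]{%
  \begin{center}\begin{minipage}{0.94\linewidth}
  #1\\ \textbf{Input:} #2\\ \textbf{#3:} #4
  \end{minipage}\end{center}}

\title{Optimal Exponents for the \fpt-Inapproximability\\ of Almost Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two problems that ask for a matching of $n$ agents with the fewest blocking pairs:
(1)~\SMI, where the market is two-sided and the matching must reach a given size, and
(2)~\SRI, the roommates version without a size requirement.
Chen, Roy, and Simola proved that, unless $\fpt=\wone$, no \fpt-algorithm for the parameter ``number~$\beta$ of blocking pairs'' approximates either problem to a factor~$F(\beta)$.

Under the same assumption and for every $\eps>0$, we exclude the factor $F(\beta)\cdot n^{1-\eps}$ for \SMI with lists of length at most three that follow one master list, the factor $F(\beta)\cdot n^{2-\eps}$ for unrestricted \SMI, and the factor $F(\beta)\cdot n^{1-\eps}$ for \SRI.
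All three exponents are optimal.

For \SMI with globally ranked pairs, which includes master lists, we also determine what happens when $\eps$ shrinks with~$\beta$.
For every integer $\gamma\ge1$, a randomized algorithm running in $m^{2\gamma}n^{O(1)}$ time achieves the factor $2\lceil m^{1-\gamma/\beta}\rceil-1$, where $m$ is the number of acceptable pairs.
Under the randomized Exponential Time Hypothesis, the exponent of this running time is optimal up to a constant factor for all sufficiently large $\gamma$ and all $\beta\ge\gamma$.
\end{abstract}

\section{Introduction}
Clearinghouses that assign doctors to hospitals or students to shared rooms try to avoid \emph{blocking pairs}, that is, two agents who would both rather be with each other than keep their assignment.
A matching with no such pair is \emph{stable}.
In two standard situations some blocking pairs have to be tolerated.

The first is \textsc{Stable Marriage} with incomplete lists.
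Stable matchings exist here~\cite{GS62}, but they all have the same size~\cite{GS85}, and this size may be too small.
Asking for a matching of a prescribed size with the fewest blocking pairs leads to \SMI~\cite{BMM10}.
The second is \textsc{Stable Roommates}, where the market is not two-sided and every matching may be unstable.
Minimizing the number of blocking pairs is then the problem \SRI~\cite{ABM05}.

Both problems can be solved in $n^{O(\beta)}$ time, where $n$ is the number of agents and $\beta$ bounds the optimum~\cite{ABM05,BMM10}.
Chen, Roy, and Simola~\cite{CRS25} asked whether approximation can remove $\beta$ from the exponent.
Their main theorem says that it cannot, unless $\fpt=\wone$, if the approximation factor is to depend on $\beta$ alone.
The factors known to be achievable, on the other hand, are linear or quadratic in~$n$.
In this work we determine the best exponent of $n$ in the factor of an \fpt-algorithm, and we study how much time it takes to go slightly below it.

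\subsection{Our Contributions}
Let $F$ be any computable function and let $\eps>0$ be any constant.
We show that the following approximation factors are \wone-hard to achieve with respect to~$\beta$ (Theorems~\ref{thm:smi} and~\ref{thm:sri}).
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Problem & \wone-hard factor & Polynomial-time factor\\
\hline
\SMI, length $\le 3$, master list & $F(\beta)\cdot n^{1-\eps}$ & $3n/2$ (trivial)\\
\SMI & $F(\beta)\cdot n^{2-\eps}$ & $n^2/4$ (trivial)\\
\SRI, even with complete lists & $F(\beta)\cdot n^{1-\eps}$ & $2n$ \cite{BMM12}\\
\hline
\end{tabular}
\end{center}
The first row holds even if the required size exceeds that of a stable matching by just one.

Our reductions do not increase the parameter, and this gives quantitative bounds.
Under the Exponential Time Hypothesis (ETH), reaching any of the three factors with $\eps=\gamma/\beta$ takes $n^{\Omega(\gamma)}$ time, for all sufficiently large $\gamma$ and all $\beta\ge\gamma$ (Theorem~\ref{thm:eth}).
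In particular, a factor $F(\beta)$ takes $n^{\Omega(\beta)}$ time, so the exponent of the exact algorithms cannot be improved by more than a constant factor.

We then give a matching algorithm for marriage instances with globally ranked pairs, a class that contains the instances of the first row.
It is randomized, runs in $m^{2\gamma}n^{O(1)}$ time for $m$ acceptable pairs, and has factor $2\lceil m^{1-\gamma/\beta}\rceil-1$ (Theorem~\ref{thm:alg}).
Hence, in the first row and under the randomized ETH, the time needed for a factor of order $n^{1-\gamma/\beta}$ is $n^{\Theta(\gamma)}$ (Corollary~\ref{cor:tight}).
We do not obtain such an algorithm for the other two rows.

\subsection{Related Work}
The closest work is that of Chen, Roy, and Simola~\cite{CRS25}.
It is the strongest parameterized inapproximability result that we know of for the two problems; see also the recent overview by Glitzner and Manlove~\cite{GM26}.
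Their introduction mentions a factor involving $n$, but the gap in their theorem and proof is a function of~$\beta$.
They create this gap with parallel four-cycles.
Taking more four-cycles would give a gap of $n^{1-\eps}$ for \SMI, but with cyclic preferences and long lists, where the right exponent turns out to be two.
Moreover, their parameter is quadratic in the clique size, so that under the ETH their reduction yields a time bound of only $n^{\Omega(\sqrt\beta)}$.

In polynomial time, \SMI is \np-hard to approximate to a factor of $n^{1-\eps}$, as shown by Bir\'o, Manlove, and Mittal~\cite{BMM10}.
Hamada, Iwama, and Miyazaki~\cite{HIM09} extend this to lists of length three.
For \SRI, Abraham, Bir\'o, and Manlove~\cite{ABM05} prove \np-hardness for the factor $n^{1/2-\eps}$, and Bir\'o, Manlove, and McDermid~\cite{BMM12} give a factor-$(2d-3)$ algorithm for lists of length at most $d\ge3$.
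Such \np-hardness results do not exclude \fpt-algorithms, because the optimum grows with the instance in the reductions.

As for exact parameterized algorithms, Gupta et al.~\cite{GJRSZ20} prove \wone-hardness of \SMI for lists of bounded length.
Schlotter and Cseh~\cite{SC22} prove it for master lists and a required size one above that of a stable matching.
Chen et al.~\cite{CHSY18} show that \SRI is \wone-hard and, under the ETH, cannot be solved exactly in $f(\beta)n^{o(\beta)}$ time.

\section{Preliminaries}
We write $[t]$ for $\{1,\dots,t\}$ and $\dist$ for the Hamming distance between $0/1$-vectors.

\paragraph{Preference profiles and stable matchings.}
A \emph{profile} consists of a graph on $n$ agents, whose $m$ edges are the \emph{acceptable pairs}, and of a strict order $\succ$ for each agent over its neighbors, its \emph{preference list}.
In a \emph{marriage} profile the graph is bipartite, and we call the two sides men and women.
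A \emph{roommates} profile may have any graph.
Being unmatched is worse than having any acceptable partner.
An acceptable pair \emph{blocks} a matching $M$ if each of its agents strictly prefers the other to its situation in~$M$.
We denote the number of such pairs by $\bp(M)$.

A \emph{master list} is a linear order of all agents such that every preference list is a restriction of it.
A profile has \emph{globally ranked pairs}~\cite{ALMO08} if its acceptable pairs can be ordered as $e_1,\dots,e_m$ so that each agent, among the pairs containing it, prefers the earlier ones.
Such an order, if one exists, is found by topological sorting.
A marriage profile with a master list has globally ranked pairs.
It even suffices that the women follow a common order of the men: sort the pairs by their man, and the pairs of one man by his preferences.

\paragraph{Problem definitions.}
We study the following two problems.

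\prob{\SMI}{A marriage profile and an integer $k$, at most the size of a maximum matching.}{Task}{Minimize $\bp(M)$ over all matchings $M$ with $|M|\ge k$.}

\prob{\SRI}{A roommates profile.}{Task}{Minimize $\bp(M)$ over all matchings $M$.}

\noindent The minimum is denoted by $\OPT$.

\paragraph{Fixed-parameter approximability.}
For background on parameterized complexity, see Cygan et al.~\cite{Cygan15}.
An algorithm has \emph{factor} $\rho$ if, given an instance and an integer $\beta\ge\OPT$, it returns a feasible matching with at most $\rho\beta$ blocking pairs.
It is an \fpt-algorithm if it runs in $f(\beta)n^{O(1)}$ time for a computable~$f$.
An algorithm with factor $\rho$ distinguishes $\OPT\le\beta$ from $\OPT>\rho\beta$.
We call this distinction \wone-hard if a parameterized reduction from a \wone-hard problem maps yes-instances to the first case and no-instances to the second.

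For \SMI, the factor $m$ is trivial.
Since all stable matchings have the same size~\cite{GS85}, the Gale--Shapley algorithm settles the case $\OPT=0$, and otherwise any feasible matching will do.
We have $m\le n^2/4$, and $m\le 3n/2$ for lists of length at most three.

We use the ETH in the following form, which follows from the usual one by the Sparsification Lemma~\cite{IPZ01}: there is a constant $c>0$ such that no algorithm decides 3-SAT formulas with $\mu$ clauses in $O(2^{c\mu})$ time.
The \emph{randomized ETH} gives the same statement for randomized algorithms with bounded error.

\section{\fpt Inapproximability of \SMI and \SRI}
All reductions in this section start from the following problem, which is \wone-hard with respect to~$h$ \cite[Chapter~13]{Cygan15}.

\prob{\MIS}{A graph $G$ with $\enn$ vertices and $\emm$ edges, and a partition of its vertices into nonempty independent sets $V_1,\dots,V_h$.}{Question}{Is some selection independent in $G$? Here a \emph{selection} is a set with exactly one vertex from each~$V_i$.}

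The plan is to build a profile whose perfect matchings are exactly the selections.
Each selected vertex costs one blocking pair, and each edge inside the selection costs very many.
Selecting vertices by alternating paths follows Gupta et al.~\cite{GJRSZ20}, and linking the gadgets so that a stable matching misses only two agents follows Schlotter and Cseh~\cite{SC22}.
Unlike these reductions and that of~\cite{CRS25}, ours selects no edges.
Instead, the first half of each path makes women worse off and the second half makes men worse off, so two selected paths can block each other directly.

\begin{theorem}\label{thm:smi}
Let $F\colon\mathbb N\to\mathbb N_{\ge1}$ be computable and let $0<\eps\le1$.
For instances of \SMI with $k=n/2$, it is \wone-hard with respect to $\beta$ to distinguish $\OPT\le\beta$ from
\begin{enumerate}[label=(\alph*),nosep]
\item $\OPT>F(\beta)\cdot n^{1-\eps}\cdot\beta$, even if all lists have length at most three, the profile has a master list, and it has a stable matching of size $k-1$;
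\item $\OPT>F(\beta)\cdot n^{2-\eps}\cdot\beta$, if the lists are unrestricted.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(G,V_1,\dots,V_h)$ be an instance of \MIS, and let $L$ be a positive integer that we fix at the end.
We build a \emph{sparse} profile for~(a) and a \emph{dense} profile for~(b).
For an edge of $G$ between $V_i$ and $V_j$ with $i<j$, we call the endpoint in $V_i$ its \emph{tail} and the other endpoint its \emph{head}.
Fix a linear order on the index set $E(G)\times[L]$.

\paragraph{Agents.}
For each $i\in[h]$ we first define an acyclic digraph $D_i$.
Write $V_i=\{v_1,\dots,v_p\}$.
The digraph has a source $s_i$, a sink $t_i$, and the following \emph{inner} nodes for each $v\in V_i$:
\begin{itemize}[nosep]
\item three nodes $a_v$, $c_v$, and $b_v$;
\item a node $y_{e,r}$ for each edge $e$ with head $v$ and each $r\in[L]$;
\item a node $x_{e,r}$ for each edge $e$ with tail $v$ and each $r\in[L]$.
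\end{itemize}
Its arcs form the paths $s_i\to a_{v_1}\to\dots\to a_{v_p}$ and $b_{v_p}\to\dots\to b_{v_1}\to t_i$ and, for each $v\in V_i$, the path
\[
a_v\to\underbrace{\cdots\to y_{e,r}\to\cdots}_{\text{$y$-nodes of $v$, by decreasing index}}\to c_v\to
\underbrace{\cdots\to x_{e',r'}\to\cdots}_{\text{$x$-nodes of $v$, by increasing index}}\to b_v .
\]
For each $v\in V_i$ exactly one $s_i$--$t_i$ path $P_v$ passes through $c_v$, and $D_i$ has no other $s_i$--$t_i$ paths.
We call the $a$- and $y$-nodes \emph{early}, the $c$-nodes \emph{central}, and the $x$- and $b$-nodes \emph{late}.
Early and central nodes have in-degree one, and central and late nodes have out-degree one.
Every arc enters an early or central node, or leaves a central or late node.

\emph{Gadget} $i$ consists of a man $u(z)$ for each node $z\ne t_i$ of $D_i$ and a woman $w(z)$ for each node $z\ne s_i$ of~$D_i$.
It has equally many men and women.
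The total number of agents is
\begin{equation}\label{eq:size}
n=2(h+3\enn+2\emm L)\le 10\,\enn^2L .
\end{equation}
There are four kinds of acceptable pairs:
\begin{itemize}[nosep]
\item \emph{node pairs} $\{u(z),w(z)\}$ for all inner nodes $z$;
\item \emph{arc pairs} $\{u(z),w(z')\}$ for all arcs $z\to z'$;
\item \emph{link pairs} $\{u(s_i),w(t_{i+1})\}$ for $i\in[h-1]$;
\item \emph{conflict pairs} $\{u(x_{e,r}),w(y_{e,r'})\}$ for each edge $e$, where $r=r'$ in the sparse profile and $r,r'\in[L]$ are arbitrary in the dense profile.
\end{itemize}

\paragraph{Agents' preference orders.}
List all agents in the following order.
\begin{enumerate}[nosep]
\item The agents of the central nodes.
\item For each index $(e,r)$, in increasing order, the block $w(x_{e,r}),\,u(y_{e,r}),\,u(x_{e,r}),\,w(y_{e,r})$.
\item For each class $V_i=\{v_1,\dots,v_p\}$ and for $j=p,\dots,1$, the agents of $a_{v_j}$ and $b_{v_j}$.
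\item The agents of the sources and sinks.
\end{enumerate}
For a set $S$ of agents, $\seq S$ lists $S$ in this order.
For a node $z$, let $\Out(z)$ be the set of women of its out-neighbors and $\In(z)$ the set of men of its in-neighbors.
Let $\Con(z)$ be the set of agents that form a conflict pair with an agent of~$z$; it is empty unless $z$ is an $x$- or $y$-node.
The preference lists are as follows, with nonexistent agents omitted.
\begin{alignat*}{3}
&z\text{ early:}\qquad & u(z)&\colon \seq{\Out(z)}\succ w(z), & w(z)&\colon u(z)\succ\seq{\Con(z)}\succ\seq{\In(z)},\\
&z\text{ central:}\qquad & u(z)&\colon w(z)\succ\seq{\Out(z)}, & w(z)&\colon u(z)\succ\seq{\In(z)},\\
&z\text{ late:}\qquad & u(z)&\colon w(z)\succ\seq{\Con(z)}\succ\seq{\Out(z)},\qquad & w(z)&\colon \seq{\In(z)}\succ u(z),\\
&i\in[h]\text{:} & u(s_i)&\colon \seq{\Out(s_i)}\succ w(t_{i+1}), & w(t_i)&\colon\seq{\In(t_i)}\succ u(s_{i-1}).
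\end{alignat*}
Finally, let $k=n/2$ and $\beta=h$.

\begin{claim}\label{cl:restr}
The sparse profile has lists of length at most three, a master list, and a stable matching of size $k-1$.
\end{claim}

\begin{claimproof}
All in- and out-degrees are at most two.
The $x$- and $y$-nodes have in- and out-degree one and satisfy $|\Con(z)|=1$.
This bounds the lengths.

We check that the order defined above is a master list.
When we walk along $P_v$ away from $c_v$, in either direction, the agents of each node come after those of the node before.
This agrees with all comparisons between a node pair and an arc pair.
The woman $w(y_{e,r})$ comes after $w(x_{e,r})$ and in the same block, hence before $\Out(x_{e,r})$.
Likewise, $u(x_{e,r})$ lies between $u(y_{e,r})$ and $\In(y_{e,r})$.
The agents of link pairs come last, as required.

The node pairs and link pairs form a matching that misses only $u(s_h)$ and $w(t_1)$.
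It gives first choices to the women of early and central nodes and to the men of central and late nodes.
Every arc pair and every conflict pair contains such an agent, so the matching is stable.
\end{claimproof}

For a selection $K$, call the paths $P_v$ with $v\in K$ \emph{selected}.
Let $M_K$ consist of the arc pairs of the selected paths and the node pairs of all inner nodes outside these paths.

\begin{claim}\label{cl:perfect}
In both profiles, the perfect matchings are exactly the matchings $M_K$.
\end{claim}

\begin{claimproof}
Clearly each $M_K$ is perfect.
Conversely, let $M$ be perfect.
Every link pair and every conflict pair joins a man of some gadget to a woman of a gadget with larger index.
So the women of gadget~$1$ are matched within gadget~$1$, and they use up all of its men.
By induction the same holds in every gadget.
Thus $M$ contains only node pairs and arc pairs.

Consider the arcs of $D_i$ whose pairs lie in~$M$.
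One of them leaves $s_i$ and one enters $t_i$.
An inner node meets none of them if its node pair is in $M$, and otherwise it has exactly one entering and one leaving arc among them.
As $D_i$ is acyclic, these arcs form an $s_i$--$t_i$ path.
\end{claimproof}

\begin{claim}\label{cl:count}
Let $K$ be a selection that induces $q$ edges of~$G$.
Then $\bp(M_K)=h+qL$ in the sparse profile and $\bp(M_K)=h+qL^2$ in the dense profile.
\end{claim}

\begin{claimproof}
We go through the pairs outside $M_K$.
\begin{itemize}
\item A node pair outside $M_K$ belongs to a node $z$ on a selected path.
If $z$ is early, then $u(z)$ prefers his partner to $w(z)$.
If $z$ is late, then $w(z)$ prefers her partner to $u(z)$.
If $z$ is central, the pair blocks.
This gives $h$ blocking pairs.
\item Let $z\to z'$ be an arc on no selected path.
If $z'$ is early or central, this is its only entering arc, so $z'$ is on no selected path and $w(z')$ has her first choice.
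Otherwise $z$ is central or late, and symmetrically $u(z)$ has his first choice.
So no arc pair blocks.
\item No link pair blocks, since both of its agents are matched and rank each other last.
\item The man $u(x_{e,r})$ prefers the women in $\Con(x_{e,r})$ to his partner if the tail of $e$ is in $K$, and he has his first choice otherwise.
The same holds for $w(y_{e,r'})$ and the head of~$e$.
So a conflict pair of $e$ blocks if and only if both endpoints of $e$ are in~$K$.
\end{itemize}
Each edge has $L$ conflict pairs in the sparse profile and $L^2$ in the dense one.
\end{claimproof}

\paragraph{Choice of $L$.}
Let $Q=144\,\enn^2$; this leaves room for the next proof.
For a positive integer $C$, put
\begin{equation}\label{eq:L}
L=(2CQ^2)^{\lceil 1/\eps\rceil}.
\end{equation}
Then $L^\eps\ge 2CQ^2$.
So for every $n\le QL$ and $j\in\{1,2\}$ we have
\begin{equation}\label{eq:gap}
C\,n^{j-\eps}\le CQ^2L^{j-\eps}<L^j .
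\end{equation}
We take $C=hF(h)$.
For fixed $\eps$, both profiles can then be built in \fpt time with respect to~$h$.
If $G$ has an independent selection, then $\OPT=h=\beta$ by Claims~\ref{cl:perfect} and~\ref{cl:count}.
Otherwise $\OPT>L$ in the sparse profile and $\OPT>L^2$ in the dense one.
The theorem now follows from \eqref{eq:size}, \eqref{eq:gap}, and Claim~\ref{cl:restr}.
\end{proof}

We turn to the roommates setting, where perfect matchings must be enforced by the preferences.
It is standard to do so by attaching auxiliary agents to each original agent~\cite{ABM05,CHSY18,CRS25}.
But attaching $L$ agents to each of the $\Omega(L)$ agents above would limit the gap to about $\sqrt n$.
We therefore let a whole group of agents share one gadget.
A shared gadget enforces only a parity condition, and we show that this suffices in combination with the four-cycles of Chen, Roy, and Simola~\cite{CRS25}.

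\begin{theorem}\label{thm:sri}
Let $F\colon\mathbb N\to\mathbb N_{\ge1}$ be computable and let $0<\eps\le1$.
For \SRI, it is \wone-hard with respect to $\beta$ to distinguish $\OPT\le\beta$ from $\OPT>F(\beta)\cdot n^{1-\eps}\cdot\beta$, even if the lists are complete.
\end{theorem}

\begin{proof}
Given $(G,V_1,\dots,V_h)$, let the \emph{core} be the sparse profile from the proof of Theorem~\ref{thm:smi}, built with $1$ in place of~$L$.
It has at most $10\enn^2$ agents and one conflict pair $\{p_e,q_e\}$ per edge $e$, where $p_e=u(x_{e,1})$ and $q_e=w(y_{e,1})$.
These pairs are disjoint.
Let $\beta=h$, and let $L$ be given by~\eqref{eq:L} with $C=hF(h)$.
In this proof, $\seq S$ lists $S$ in any fixed order.

\paragraph{Four-cycles.}
For each edge $e$ and each $r\in[L]$, add four agents with the lists
\[
\theta_{e,r}\colon \hat\pi_{e,r}\succ p_e\succ\pi_{e,r},\qquad
\pi_{e,r}\colon \theta_{e,r}\succ q_e\succ\hat\theta_{e,r},\qquad
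\hat\theta_{e,r}\colon \pi_{e,r}\succ\hat\pi_{e,r},\qquad
\hat\pi_{e,r}\colon \hat\theta_{e,r}\succ\theta_{e,r}.
\]
In the list of $p_e$, replace $q_e$ by $\theta_{e,1},\dots,\theta_{e,L}$.
In the list of $q_e$, replace $p_e$ by $\pi_{e,1},\dots,\pi_{e,L}$.
The $4L$ agents added for $e$ form a \emph{group}~$S_e$.
Each core agent forms a group on its own.

\paragraph{Rings.}
Each group $S$ receives its own \emph{ring}, with agents $g_j,d_j^1,d_j^2,d_j^3$ for $j\in\mathbb Z_{2L+1}$.
Let $B_j=\{g_{j+1},\dots,g_{j+L}\}$.
Every agent of $S$ appends $\seq{B_0}$ to its list, and the ring agents have the lists
\begin{alignat*}{2}
g_j&\colon \seq{A_j}\succ d_j^1\succ\seq{B_j},\qquad & d_j^1&\colon g_j\succ d_j^2\succ d_j^3\succ\seq{B_j},\\
d_j^2&\colon d_j^3\succ d_j^1\succ\seq{B_j}, & d_j^3&\colon d_j^1\succ d_j^2\succ\seq{B_j}.
\end{alignat*}
Thus every list in the profile ends with a set $B_j$ of some ring, which we call its \emph{final block}.
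The set $A_j$ consists of the agents whose final block contains~$g_j$.
Since the ring has $2L+1$ positions, $A_j$ is disjoint from $B_j\cup\{g_j,d_j^1\}$, so the lists are well defined.

There are at most $11\enn^2$ groups, and each ring has at most $12L$ agents.
Hence
\[
n\le 10\enn^2+4\emm L+132\,\enn^2L\le QL .
\]

\begin{claim}\label{cl:yes}
If $G$ has an independent selection $K$, then some perfect matching has exactly $h$ blocking pairs.
\end{claim}

\begin{claimproof}
Match the core by $M_K$, and add the pairs $\{g_j,d_j^1\}$ and $\{d_j^2,d_j^3\}$ in all rings.
Consider an edge~$e$.
Since $K$ is independent, $p_e$ or $q_e$ has a first choice in $M_K$.
If $p_e$ does, add $\{\pi_{e,r},\theta_{e,r}\}$ and $\{\hat\pi_{e,r},\hat\theta_{e,r}\}$ for all $r$, which gives first choices to all $\pi_{e,r}$ and $\hat\pi_{e,r}$.
Otherwise add $\{\theta_{e,r},\hat\pi_{e,r}\}$ and $\{\hat\theta_{e,r},\pi_{e,r}\}$ for all $r$, which gives first choices to all $\theta_{e,r}$ and $\hat\theta_{e,r}$.
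In both cases, every acceptable pair introduced with the four-cycles of $e$ contains an agent who has a first choice.

Every agent prefers its partner to its whole final block, so no pair of $g_j$ with an agent of $A_j$ blocks.
The other ring pairs outside the matching contain some $d_j^1$, who has a first choice.
What remains are the $h$ blocking pairs of $M_K$ in the core.
\end{claimproof}

\begin{claim}\label{cl:ring}
Every matching $M$ with $\bp(M)<L$ is perfect.
\end{claim}

\begin{claimproof}
Suppose that an agent $z$ is unmatched, and let $g_j$ be any of the $L$ agents in its final block, so that $z\in A_j$.
If $\{z,g_j\}$ does not block, then $g_j$ is matched within $A_j$, and in particular not to~$d_j^1$.
Some $d_j^i$ has no partner in the triangle $\{d_j^1,d_j^2,d_j^3\}$.
Then $\{d_j^{i-1},d_j^i\}$ blocks, with superscripts taken modulo three.
Indeed, $d_j^i$ is unmatched or matched in its final block, and $d_j^{i-1}$ ranks $d_j^i$ above every agent other than~$g_j$.
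So each of the $L$ choices of $g_j$ yields a blocking pair, and these pairs are distinct.
\end{claimproof}

\begin{claim}\label{cl:no}
If $G$ has no independent selection, then every matching has at least $L$ blocking pairs.
\end{claim}

\begin{claimproof}
Suppose that $\bp(M)<L$, so $M$ is perfect by Claim~\ref{cl:ring}.
A ring has an even number of agents, and its only outside neighbors are the agents of its group.
Hence no core agent is matched into its ring.
Similarly, $S_e$ together with its ring has an even number of agents, and its only outside neighbors are $p_e$ and~$q_e$.
So either both $p_e$ and $q_e$ are matched into $S_e$, or neither is.

Take the pairs of $M$ inside the core, and add $\{p_e,q_e\}$ whenever both agents are matched into~$S_e$.
This is a perfect matching of the core.
By Claim~\ref{cl:perfect} it equals some $M_K$, and so it contains no conflict pair.
Thus nothing was added, and $M_K\subseteq M$.

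By assumption, $K$ contains both endpoints of some edge~$e$.
Then $p_e$ prefers every $\theta_{e,r}$ to his partner, and $q_e$ prefers every $\pi_{e,r}$ to hers.
Fix $r\in[L]$.
If $\theta_{e,r}$ is not matched to $\hat\pi_{e,r}$, then $\{p_e,\theta_{e,r}\}$ blocks.
Otherwise $\pi_{e,r}$ is not matched to $\theta_{e,r}$, and $\{q_e,\pi_{e,r}\}$ blocks.
This gives $L$ blocking pairs, a contradiction.
\end{claimproof}

Finally, complete each list by appending all missing agents.
No new pair blocks the perfect matching of Claim~\ref{cl:yes}.
Claim~\ref{cl:no} also remains true: removing the new pairs from a matching $M$ gives a matching of the old profile, and each of its blocking pairs in the old profile also blocks~$M$.
The theorem follows from \eqref{eq:gap} with $j=1$.
\end{proof}

In all three reductions $\beta=h$, and the size of the profile is $\enn^{O(1/\eps)}$ for fixed~$h$.
This lets us take $\eps$ to depend on~$\beta$.

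\begin{theorem}\label{thm:eth}
Assume the ETH.
There is a constant $\delta>0$ such that, for all fixed integers $\beta\ge\gamma\ge3/\delta$ and $R\ge1$, no algorithm running in $O(n^{\delta\gamma})$ time distinguishes $\OPT\le\beta$ from
\begin{enumerate}[label=(\alph*),nosep]
\item $\OPT>R\cdot n^{1-\gamma/\beta}\cdot\beta$ for \SMI under the restrictions of Theorem~\ref{thm:smi}(a);
\item $\OPT>R\cdot n^{2-\gamma/\beta}\cdot\beta$ for \SMI;
\item $\OPT>R\cdot n^{1-\gamma/\beta}\cdot\beta$ for \SRI.
\end{enumerate}
Under the randomized ETH, the same holds for randomized algorithms with bounded error.
\end{theorem}

\begin{proof}
Let $c$ be the constant of the ETH and put $\delta=c/20$.
Suppose that such an algorithm exists in one of the three cases.
Given a 3-SAT formula with $\mu\ge\beta$ clauses, we use the usual grouping argument.
Split the clauses into $h=\beta$ nonempty parts of at most $\lceil\mu/\beta\rceil$ clauses each.
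Let $V_i$ contain one vertex for each non-contradictory way to pick one literal from every clause of part~$i$.
If some $V_i$ is empty, the formula is unsatisfiable.
Join two vertices of different classes if they pick complementary literals.
The resulting graph has $\enn=O(3^{\mu/\beta})$ vertices, and it has an independent selection if and only if the formula is satisfiable.

Apply the corresponding reduction above, with $\eps=\gamma/\beta$ and $C=R\beta$ in~\eqref{eq:L}.
By~\eqref{eq:gap}, running the assumed algorithm on the result decides the formula.
Since $2+4\lceil\beta/\gamma\rceil\le10\beta/\gamma$, the number of agents satisfies
\[
n\le QL=O\bigl(\enn^{\,2+4\lceil\beta/\gamma\rceil}\bigr)=O\bigl(3^{10\mu/\gamma}\bigr).
\]
Building the instance takes $n^3\mu^{O(1)}$ time, and $\delta\gamma\ge3$.
So the total time is at most $3^{10\delta\mu}\mu^{O(1)}=3^{c\mu/2}\mu^{O(1)}=O(2^{c\mu})$, a contradiction.
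The reduction is deterministic, so the argument also applies to randomized algorithms.
\end{proof}

\section{Approximability of \SMI with Globally Ranked Pairs}
In this section we match the bound of Theorem~\ref{thm:eth}(a).
With globally ranked pairs, the stable matching arises by scanning the pairs in order and taking a pair whenever both of its agents are free.
A matching with $\beta$ blocking pairs departs from this rule only $\beta$ times.
Each departure can affect many later steps, but at any moment the two scans disagree on at most $2\beta$ agents.
The reason is that a step of the scan never increases Hamming distance, a property that underlies the network approach to stable matchings of Subramanian~\cite{Sub94} and Feder~\cite{Fed95}.

Our algorithm does not try to find the departures.
A disagreement that affects many steps is easy to hit with a random guess, and it can be corrected where it is hit.
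A disagreement that affects few steps can be tolerated.
A weighted matching computation then turns the approximate scan into a feasible solution.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, given an instance of \SMI with globally ranked pairs and an integer $\gamma\ge1$, runs in $m^{2\gamma}n^{O(1)}$ time and returns a matching $M$ with $|M|\ge k$.
For every integer $\beta\ge\max\{\OPT,1\}$, with probability at least $2/3$,
\[
\bp(M)\le\bigl(2\lceil m^{1-\gamma/\beta}\rceil-1\bigr)\cdot\beta .
\]
If $\OPT=0$, then $M$ is stable. The algorithm does not need to know~$\beta$.
\end{theorem}

\begin{proof}
Assume $m\ge1$.
Let $e_1,\dots,e_m$ be the global ranking, where $e_j=\{u_j,w_j\}$ and $w_j$ is the woman.
Fix an optimal solution~$M^*$, which is used only in the analysis.
Define $\lambda^*\in\{0,1\}^m$ by letting $\lambda_j^*=1$ if and only if $w_j$ is covered by $M^*\cap\{e_1,\dots,e_{j-1}\}$.
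We first show that it suffices to find a vector close to~$\lambda^*$.

\begin{claim}\label{cl:round}
Given $\lambda\in\{0,1\}^m$, one can compute in polynomial time a matching $M_\lambda$ with $|M_\lambda|\ge k$ and $\bp(M_\lambda)\le\OPT+\dist(\lambda,\lambda^*)$.
\end{claim}

\begin{claimproof}
Let the \emph{guard} of $e_j$ be $w_j$ if $\lambda_j=1$, and $u_j$ otherwise.
For a matching $M$, let $\cost(M)$ be the number of indices $j$ such that the guard of $e_j$ is not covered by $M\cap\{e_1,\dots,e_j\}$.
The pair $e_j$ blocks $M$ if and only if neither of its agents is covered by this set.
Hence $\bp(M)\le\cost(M)$.

Let the weight of $e_i$ be the number of indices $j\ge i$ such that the guard of $e_j$ lies in~$e_i$.
Then $\cost(M)$ equals $m$ minus the weight of~$M$.
So a matching $M_\lambda$ of minimum cost among those of size at least $k$ can be computed by minimum-cost flow.

Consider an index $j$ that is counted in $\cost(M^*)$ and has $\lambda_j=\lambda_j^*$.
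The common value cannot be $1$, as the guard $w_j$ would then be covered.
So it is $0$, and the guard is $u_j$.
Thus $u_j$ is not covered by $M^*\cap\{e_1,\dots,e_j\}$; in particular $e_j\notin M^*$.
Since $\lambda_j^*=0$, the woman $w_j$ is not covered by this set either, so $e_j$ blocks~$M^*$.
Therefore $\bp(M_\lambda)\le\cost(M_\lambda)\le\cost(M^*)\le\OPT+\dist(\lambda,\lambda^*)$.
\end{claimproof}

\paragraph{The algorithm.}
A \emph{state} $\sigma$ assigns to each agent the value $0$ (free) or $1$ (taken).
For $J\subseteq[m]$, the \emph{scan with flips $J$} computes a vector $\lambda^J\in\{0,1\}^m$.
It starts with the all-zero state and does the following for $j=1,\dots,m$:
\begin{enumerate}[label=(\arabic*),nosep]
\item if $j\in J$, flip $\sigma(w_j)$;
\item record $\lambda_j^J\coloneqq\sigma(w_j)$;
\item if $\sigma(u_j)=\sigma(w_j)=0$, set both values to $1$.
\end{enumerate}
In one \emph{trial}, we draw $j_1,\dots,j_m\in[m]$ independently and uniformly.
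For each prefix $J_i=\{j_1,\dots,j_i\}$ with $0\le i\le m$, we apply Claim~\ref{cl:round} to $\lambda^{J_i}$.
The algorithm performs $2m^{2\gamma}$ independent trials and returns a computed matching with the fewest blocking pairs.
Its running time is as stated, and its output is always feasible.

\paragraph{Analysis.}
Call $j\in[m]$ an \emph{error} of $J$ if $\lambda_j^J\ne\lambda_j^*$.
Call $J$ \emph{sound} if none of its elements is an error of~$J$.
We put $\max\emptyset=0$.
Adding a flip at step $j$ changes nothing before that step and inverts the value recorded in it.
This gives the following.
\begin{itemize}
\item[$(*)$] If $J$ is sound and $j>\max J$ is an error of $J$, then $J\cup\{j\}$ is sound and has the same errors below $j$ as~$J$.
\end{itemize}

\begin{claim}\label{cl:sound}
Every sound set has at most $2\OPT$ elements.
\end{claim}

\begin{claimproof}
Let $T_j$ be the map on states given by step~(3) for index~$j$.
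On the two coordinates $u_j,w_j$ it maps $00$ to $11$ and fixes $01$, $10$, and $11$.
It changes no other coordinate.
Both $00$ and $11$ are at distance one from each of $01$ and $10$, so $T_j$ does not increase the distance between any two states.

Let $\sigma_j^*$ be the state in which exactly the agents covered by $M^*\cap\{e_1,\dots,e_j\}$ are taken.
Then $\lambda_j^*=\sigma_{j-1}^*(w_j)$.
If an agent of $e_j$ is taken in $\sigma_{j-1}^*$, then $e_j\notin M^*$.
If both are free, then $e_j$ either belongs to $M^*$ or blocks it.
Hence $\sigma_j^*=T_j(\sigma_{j-1}^*)$ unless $e_j$ blocks $M^*$, in which case these two states are at distance two.

Now let $J$ be sound, and let $\sigma_j$ be the state of its scan after index $j$ has been processed.
For $j\in J$, the flip changes the value of $w_j$ to $\lambda_j^J=\lambda_j^*=\sigma_{j-1}^*(w_j)$, so it reduces the distance to $\sigma_{j-1}^*$ by one.
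Writing $\mathbf 1[\cdot]$ for the indicator of a condition, we obtain
\[
\dist(\sigma_j,\sigma_j^*)\le\dist(\sigma_{j-1},\sigma_{j-1}^*)-\mathbf 1[j\in J]+2\cdot\mathbf 1[e_j\text{ blocks }M^*].
\]
Summing over $j$ and using $\sigma_0=\sigma_0^*$ gives $0\le-|J|+2\OPT$.
\end{claimproof}

If $\OPT=0$, then by $(*)$ and Claim~\ref{cl:sound} the empty set has no errors, so the output is stable by Claim~\ref{cl:round}.
Now let $\beta\ge\max\{\OPT,1\}$ and $s=\lceil m^{1-\gamma/\beta}\rceil$.
Note that $1\le s\le m$.

\begin{claim}\label{cl:prob}
With probability at least $(s/m)^{2\beta}$, some prefix of a given trial has at most $2\beta(s-1)$ errors.
\end{claim}

\begin{claimproof}
Reveal the draws one at a time, starting with the sound set $J_0=\emptyset$.
Suppose that $J_i$ is sound and $j_1<\dots<j_i$.
If $J_i$ has fewer than $s$ errors above $\max J_i$, stop with success.
Otherwise $i<m$, and we continue if $j_{i+1}$ is one of the first $s$ such errors, and fail if it is not.
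Given the earlier draws, we continue with probability $s/m$, and then $J_{i+1}$ is sound by~$(*)$.

By $(*)$ and Claim~\ref{cl:sound}, a sound set of size $2\beta$ has no error above its maximum.
So at most $2\beta$ draws are revealed, and the probability of success is at least $(s/m)^{2\beta}$.

Suppose that we succeed with~$J_i$.
Its elements are not errors, and they cut the rest of $[m]$ into $i+1$ possibly empty intervals.
By $(*)$ and the choice of the draws, each of the first $i$ intervals contains at most $s-1$ errors of~$J_i$.
By the stopping rule the last interval also contains at most $s-1$ errors, and it contains none if $i=2\beta$.
In total there are at most $2\beta(s-1)$ errors.
\end{claimproof}

Since $(s/m)^{2\beta}\ge m^{-2\gamma}$, the probability that none of the $2m^{2\gamma}$ trials has such a prefix is at most $\exp(-2)<1/3$.
If some trial has one, then Claim~\ref{cl:round} gives $\bp(M)\le\beta+2\beta(s-1)=(2s-1)\beta$.
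\end{proof}

Combining the two bounds settles the running time up to a constant factor in the exponent.

\begin{corollary}\label{cor:tight}
Fix integers $\beta\ge\gamma\ge1$, and consider \SMI with a master list and lists of length at most three.
A randomized algorithm achieves the factor $5n^{1-\gamma/\beta}$ in $O(n^{2\gamma+O(1)})$ time, where the additive term in the exponent is an absolute constant.
Under the randomized ETH, there is an absolute constant $\delta>0$ such that, if $\gamma\ge3/\delta$, no randomized algorithm achieves a factor $O(n^{1-\gamma/\beta})$ in $O(n^{\delta\gamma})$ time.
\end{corollary}

\begin{proof}
These instances have globally ranked pairs and satisfy $m\le3n/2$.
For $\gamma\le\beta$ we have $2\lceil m^{1-\gamma/\beta}\rceil-1\le3m^{1-\gamma/\beta}\le5n^{1-\gamma/\beta}$.
The two statements now follow from Theorem~\ref{thm:alg} and Theorem~\ref{thm:eth}(a).
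\end{proof}

\section{Conclusion}
Unless $\fpt=\wone$, parameterizing by the number of blocking pairs does not improve the approximation factors of \SMI and \SRI by any fixed power of~$n$.
For marriage instances with globally ranked pairs, a factor of order $m^{\gamma/\beta}$ can nevertheless be saved in $m^{2\gamma}n^{O(1)}$ time, and under the randomized ETH the exponent must grow linearly with~$\gamma$.

Our algorithm uses the global ranking to fix the order of the scan.
We do not know whether the same saving is possible for arbitrary marriage profiles, or whether the bound of Theorem~\ref{thm:eth}(c) for roommates can be matched.
It is also open whether Theorem~\ref{thm:alg} can be derandomized.

\begin{thebibliography}{99}

\bibitem{ABM05}
D.~J. Abraham, P.~Bir\'o, and D.~F. Manlove.
``Almost stable'' matchings in the roommates problem.
In \emph{Proceedings of WAOA 2005}, LNCS 3879, pages 1--14, 2006.

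\bibitem{ALMO08}
D.~J. Abraham, A.~Levavi, D.~F. Manlove, and G.~O'Malley.
The stable roommates problem with globally ranked pairs.
\emph{Internet Mathematics}, 5(4):493--515, 2008.

\bibitem{BMM12}
P.~Bir\'o, D.~F. Manlove, and E.~J. McDermid.
``Almost stable'' matchings in the roommates problem with bounded preference lists.
\emph{Theoretical Computer Science}, 432:10--20, 2012.

\bibitem{BMM10}
P.~Bir\'o, D.~F. Manlove, and S.~Mittal.
Size versus stability in the marriage problem.
\emph{Theoretical Computer Science}, 411:1828--1841, 2010.

\bibitem{CHSY18}
J.~Chen, D.~Hermelin, M.~Sorge, and H.~Yedidsion.
How hard is it to satisfy (almost) all roommates?
In \emph{Proceedings of ICALP}, 2018. arXiv:1707.04316.

\bibitem{CRS25}
J.~Chen, S.~Roy, and S.~Simola.
FPT-approximability of stable matching problems.
arXiv preprint, August 2025.

\bibitem{Cygan15}
M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
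\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{Fed95}
T.~Feder.
\emph{Stable Networks and Product Graphs}.
Memoirs of the American Mathematical Society, no.~555, 1995.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GS85}
D.~Gale and M.~Sotomayor.
Some remarks on the stable matching problem.
\emph{Discrete Applied Mathematics}, 11(3):223--232, 1985.

\bibitem{GM26}
F.~Glitzner and D.~Manlove.
A minimax perspective on almost-stable matchings.
arXiv:2601.14195, 2026.

\bibitem{GJRSZ20}
S.~Gupta, P.~Jain, S.~Roy, S.~Saurabh, and M.~Zehavi.
On the (parameterized) complexity of almost stable marriage.
arXiv:2005.08150, 2020.

\bibitem{HIM09}
K.~Hamada, K.~Iwama, and S.~Miyazaki.
An improved approximation lower bound for finding almost stable maximum matchings.
\emph{Information Processing Letters}, 109(18):1036--1040, 2009.

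\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{SC22}
I.~Schlotter and \'A.~Cseh.
Maximum-utility popular matchings with bounded instability.
arXiv:2205.02189, 2022.

\bibitem{Sub94}
A.~Subramanian.
A new approach to stable matching problems.
\emph{SIAM Journal on Computing}, 23(4):671--700, 1994.

\end{thebibliography}

\end{document}
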